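Claude

*Autonomous unpublished manuscript*

УДК 519.856

# Two-point gradient-free optimization with small non-random noise: a short proof by comparing the volumes of two balls

**Abstract**

We give a short proof of the theorem of Bayandina, Gasnikov, Guliev and Lagunovskaya on mirror descent with double smoothing for nonsmooth stochastic convex problems with a noisy two-point oracle. The method, its parameters, the admissible noise level and all numerical constants are unchanged. The main difficulty is the second moment of the gradient estimate. We bound it by observing that enlarging a ball in $\mathbb R^n$ by the factor $1+1/n$ less than triples its volume. The proof uses no concentration of measure, no Poincaré inequality and no Taylor remainder.

**Keywords:** mirror descent, gradient-free methods, two-point oracle, bounded noise, double smoothing.

## 1. Introduction

Double smoothing, which goes back to B.T. Polyak [2], estimates a gradient by a short forward difference taken at a randomly shifted point. The main theorem of [1] gives the convergence rate of mirror descent with this estimate in $l_p$ geometry, $1\le p\le2$, under small non-random errors in the function values. It rests on one fact: the mean square of the difference quotient of an $M$-Lipschitz function is of order $M^2/n$, although the pointwise bound is only $M^2$.

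Facts of this kind have been obtained in two ways. The first keeps double smoothing and compares the nonsmooth function with a smooth one. Duchi, Jordan, Wainwright and Wibisono [3, Lemma 2] do so in the Euclidean case and lose a factor $\ln n$. In [1] a Taylor remainder is estimated by reduction to dimension one. As stated, that estimate fails for large $n$ (see the remark in Section 5).

The second way replaces the estimate by a central difference and appeals to a theorem about Lipschitz functions on a sphere. Shamir's analysis [4], the simplest known to us for general norms, uses concentration of measure and two fourth-moment bounds. It is applied to noisy oracles in [5]. Other versions use a weighted Poincaré inequality on the $l_1$-sphere [6] or, in the Euclidean case, the spherical Poincaré inequality [7]. Central differences tolerate more noise [5], but they define a different method, so these results do not give the theorem of [1].

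Here we keep the method of [1] and use neither kind of argument. We write the difference as an integral of the derivative along a segment. Every point of the segment has a density bounded by three times one fixed density, which does not depend on the direction of the segment. This reduces the question to linear functions, for which symmetry gives an exact answer. Bounding the $L^2$ norm of a difference quotient by that of the derivative on a larger domain is classical in the theory of Sobolev spaces [8, §5.8.2]. To our knowledge, it has not been used in this way for double smoothing. The other steps are standard, and we prove them too.

Section 2 describes the problem, the method and the bound to be proved.

Section 3 gives two conditions on a biased gradient estimate that suffice for mirror descent.

Section 4 checks the condition on the mean.

Section 5 checks the condition on the second moment and states the theorem. The new step is Lemma 3.

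## 2. The problem and its interpretation

Two cooperating players wish to minimize $f(x)=E f(x,\xi)$ over a closed convex set $Q\subseteq\mathbb R^n$, $n\ge2$, which may be unbounded. On day $k$ each player names a point $x$ and observes
$$\tilde f(x,\xi^k)=f(x,\xi^k)+\delta(x,\xi^k),\qquad |\delta(x,\xi^k)|\le\delta .$$
The $\xi^k$ are independent copies of $\xi$, common to both players. The error $\delta(\cdot,\cdot)$ is measurable and otherwise arbitrary.

Fix an accuracy $\varepsilon>0$. On the Euclidean $\varepsilon/M$-neighbourhood of $Q$, each $f(\cdot,\xi)$ is assumed to be convex and to satisfy
$$|f(y,\xi)-f(x,\xi)|\le M\|y-x\|_2 .$$
Let $x_*$ minimize $f$ on $Q$. The quality of the points $x^0,\dots,x^{N-1}$ is measured by
$$\operatorname{Regret}_N=\frac1N\sum_{k=0}^{N-1}Ef(x^k)-f(x_*).$$

Let $1\le p\le2$ and $1/p+1/q=1$. Let $d$ be a prox-function on $Q$ that is $1$-strongly convex in $\|\cdot\|_p$, so that
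$$V(x,z):=d(x)-d(z)-\langle\nabla d(z),x-z\rangle\ \ge\ \tfrac12\|x-z\|_p^2\ \ge\ \tfrac12\|x-z\|_2^2. \tag{1}$$
Put $R^2=V(x_*,x^0)>0$, where $x^0$ is the starting point, and $c_q=\min\{q-1,\,4\ln n\}$.

Throughout, $u$ is uniform in the Euclidean unit ball, $e$ is uniform on the Euclidean unit sphere, and $u,e,\xi$ are independent. The gradient estimate of [1] is
$$g(x)=\frac n\mu\Big(\tilde f(x+\tau u+\mu e,\xi)-\tilde f(x+\tau u,\xi)\Big)e,\qquad \tau=\frac{\varepsilon}{4M},\quad \mu=\frac\tau n. \tag{2}$$
Write $g^k$ for $g(x^k)$ computed with a fresh triple $(u^k,e^k,\xi^k)$. The method is
$$x^{k+1}=\arg\min_{x\in Q}\big\{h\langle g^k,x-x^k\rangle+V(x,x^k)\big\}, \tag{3}$$
with
$$\tilde M^2=12c_qn^{2/q}M^2,\qquad h=\frac{\varepsilon}{4\tilde M^2},\qquad N=\Big\lceil\frac{32\tilde M^2R^2}{\varepsilon^2}\Big\rceil. \tag{4}$$
These are formulas (31), (11) and (13) of [1], the last two taken at accuracy $\varepsilon/4$ as they are there.

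We shall prove that $\operatorname{Regret}_N\le\varepsilon$ under the noise condition of [1],
$$\delta\le\min\Big\{\frac{\varepsilon^2}{56MRn^{3/2}},\ \frac{\varepsilon}{7n^{3/2}}\Big\}. \tag{5}$$
We use it in the equivalent form
$$\beta:=\frac{\delta\sqrt n}{\mu}\le\min\Big\{\frac{\varepsilon}{14R},\ \frac{4M}7\Big\}. \tag{6}$$

## 3. Mirror descent with a biased stochastic gradient

Recall the one-step inequality of mirror descent, a method due to Nemirovski and Yudin [9]:
$$V(x_*,x^{k+1})\le V(x_*,x^k)-h\langle g^k,x^k-x_*\rangle+\tfrac12h^2\|g^k\|_q^2. \tag{7}$$
It is the sum of the optimality condition for (3),
$$h\langle g^k,x^{k+1}-x_*\rangle\le V(x_*,x^k)-V(x_*,x^{k+1})-V(x^{k+1},x^k),$$
and the bound $h\langle g^k,x^k-x^{k+1}\rangle\le\frac12h^2\|g^k\|_q^2+V(x^{k+1},x^k)$, which follows from (1).

The effect of a bias grows with the distance to $x_*$. A single induction controls both this distance and the regret.

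**Lemma 1.** *Suppose that for every $x\in Q$*
$$\langle Eg(x),x-x_*\rangle\ge f(x)-f(x_*)-\frac{3\varepsilon}8-\beta\|x-x_*\|_2, \tag{8}$$
$$E\|g(x)\|_q^2\le\tilde M^2, \tag{9}$$
*where $\beta\le\varepsilon/(14R)$. Then the method (3), (4) gives $\operatorname{Regret}_N\le\varepsilon$.*

*Proof.* Put $v_k=EV(x_*,x^k)$ and $r_k=Ef(x^k)-f(x_*)\ge0$. By (1), $E\|x^k-x_*\|_2\le\sqrt{2v_k}$. Take expectations in (7), first conditionally on $x^k$. Since $h\tilde M^2/2=\varepsilon/8$, we get
$$v_{k+1}+hr_k\le v_k+h\varepsilon\Big(\frac12+\frac{\sqrt{2v_k}}{14R}\Big). \tag{10}$$
We claim that
$$v_k+h\sum_{j<k}r_j\le R^2+\tfrac78kh\varepsilon,\qquad k=0,\dots,N. \tag{11}$$
This is clear for $k=0$. Suppose it holds for some $k<N$. By (4), $kh\varepsilon<8R^2$, so $v_k\le8R^2$. The bracket in (10) is then at most $\frac12+\frac27<\frac78$, and (11) follows for $k+1$.

Finally, $Nh\varepsilon\ge8R^2$. Hence (11) with $k=N$ gives $\operatorname{Regret}_N\le R^2/(Nh)+7\varepsilon/8\le\varepsilon$. ∎

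## 4. Smoothing and the mean of the estimate

The following computation is standard. See [9, 10] for exact function values and [1, 11] for noisy ones.

**Lemma 2.** *The estimate (2) satisfies (8) with $\beta=\delta\sqrt n/\mu$.*

*Proof.* Let $w$ be an independent copy of $u$, and put $F(x)=Ef(x+\tau u+\mu w)$. Since $\tau+\mu\le3\varepsilon/(8M)$, the function $F$ is defined and convex on a neighbourhood of $Q$. Jensen's inequality and the Lipschitz condition give $f\le F\le f+3\varepsilon/8$.

A ball of radius $\mu$ has surface-to-volume ratio $n/\mu$. The divergence theorem therefore gives
$$\nabla_yE_wf(y+\mu w)=\frac n\mu E_e\big[f(y+\mu e)\,e\big].$$
The subtracted value in (2) is independent of $e$, and $Ee=0$, so it contributes nothing to the mean. Averaging over $y=x+\tau u$, we obtain
$$Eg(x)=\nabla F(x)+\frac n\mu E\big[\delta(x+\tau u+\mu e,\xi)\,e\big].$$
Take the inner product with $x-x_*$. The first term gives
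$$\langle\nabla F(x),x-x_*\rangle\ge F(x)-F(x_*)\ge f(x)-f(x_*)-3\varepsilon/8 . \tag{12}$$
The second is at most $\beta\|x-x_*\|_2$ in absolute value, because $E|\langle e,a\rangle|\le(E\langle e,a\rangle^2)^{1/2}=\|a\|_2/\sqrt n$ for every vector $a$. ∎

## 5. Double smoothing and the comparison of two balls

It remains to prove (9). The next lemma does not use convexity.

**Lemma 3.** *Let $\tau,\mu>0$, and let $\varphi$ be $M$-Lipschitz in $\|\cdot\|_2$ on the Euclidean ball $B$ with centre $x$ and radius $\tau+\mu$. Put*
$$D=\frac{\varphi(x+\tau u+\mu e)-\varphi(x+\tau u)}{\mu}.$$
*Then*
$$E\big[D^2\|e\|_q^2\big]\le\Big(1+\frac\mu\tau\Big)^n\,\frac{M^2}n\,E\|e\|_q^2 .$$

*Proof.* By Rademacher's theorem, $\nabla\varphi$ exists almost everywhere, and $\|\nabla\varphi\|_2\le M$. Let $z$ be uniform in $B$ and independent of $e$.

Fix $e$. For each $t\in[0,1]$, the point $y_t=x+\tau u+t\mu e$ is uniform in a ball of radius $\tau$ contained in $B$. Its density is therefore at most $(1+\mu/\tau)^n$ times that of $z$. By Fubini's theorem, for almost every $u$ the gradient exists at $y_t$ for almost every $t$, and then $D=\int_0^1\langle\nabla\varphi(y_t),e\rangle\,dt$. Jensen's inequality gives
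$$E_uD^2\le\int_0^1E_u\langle\nabla\varphi(y_t),e\rangle^2\,dt\le\Big(1+\frac\mu\tau\Big)^nE_z\langle\nabla\varphi(z),e\rangle^2. \tag{13}$$

On the right, the gradient no longer depends on $e$. Sign changes and permutations of coordinates preserve both $\|e\|_q$ and the law of $e$. So the matrix $E[\|e\|_q^2\,ee^{\mathsf T}]$ is a multiple of the identity, and its trace is $E\|e\|_q^2$. In other words,
$$E\big[\langle a,e\rangle^2\|e\|_q^2\big]=\frac{\|a\|_2^2}n\,E\|e\|_q^2\qquad\text{for every }a\in\mathbb R^n. \tag{14}$$
Multiply (13) by $\|e\|_q^2$, average over $e$, and apply (14) with $a=\nabla\varphi(z)$. ∎

In the Euclidean case $\|e\|_q=1$, and nothing more is needed. For other $q$ we use the following bound, which [1] attributes to I.N. Usmanova (see also [12]). We prove it by the usual Gaussian computation.

**Lemma 4.** *For $2\le q\le\infty$, $\;E\|e\|_q^2\le c_qn^{2/q-1}$.*

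*Proof.* Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$. Its length and direction are independent, so $E\|\zeta\|_q^2=nE\|e\|_q^2$.

For $q<\infty$ put $m=E|\zeta_1|^q$. Integration by parts and Jensen's inequality give $m=(q-1)E|\zeta_1|^{q-2}\le(q-1)m^{1-2/q}$. Hence $E\|\zeta\|_q^2\le(nm)^{2/q}\le(q-1)n^{2/q}$.

Since $\|\zeta\|_q\le n^{1/q}\|\zeta\|_\infty$, it remains to show that $E\|\zeta\|_\infty^2\le4\ln n$. By Jensen's inequality,
$$\exp\big(\tfrac38E\|\zeta\|_\infty^2\big)\le nE\exp\big(\tfrac38\zeta_1^2\big)=2n .$$
This suffices for $n\ge4$, where $2n\le n^{3/2}$. For $n=2,3$ we have $E\|\zeta\|_\infty^2\le n\le4\ln n$. ∎

Now write $g(x)=n(D+\Delta)e$. Here $D$ is the quotient of Lemma 3 for $\varphi=f(\cdot,\xi)$, and the noise term satisfies $|\Delta|\le2\delta/\mu\le8M/(7\sqrt n)$ by (6). The choice $\mu=\tau/n$ gives $(1+\mu/\tau)^n<3$. Lemma 3, applied for each $\xi$, and Lemma 4 yield
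$$E\|g(x)\|_q^2\le2n^2\Big(3+\frac{64}{49}\Big)\frac{M^2}n\,E\|e\|_q^2\le9c_qn^{2/q}M^2\le\tilde M^2 .$$
This is (9). Together with Lemmas 1 and 2, it proves the theorem of [1].

**Theorem.** *Under the assumptions of Section 2, let mirror descent (3), (4) be run with the estimate (2), and let the noise level satisfy (5). Then after*
$$N=\Big\lceil\frac{384\,c_q\,n^{2/q}M^2R^2}{\varepsilon^2}\Big\rceil$$
*iterations, $\operatorname{Regret}_N\le\varepsilon$.*

In terms of $N$, the regret is $O\big(\sqrt{c_q}\,n^{1/q}MR/\sqrt N\big)$. The players actually name the points $x^k+\tau u^k$ and $x^k+\tau u^k+\mu e^k$. By the Lipschitz condition, their regrets differ from $\operatorname{Regret}_N$ by at most $\varepsilon/4$ and $3\varepsilon/8$ respectively.

The strongly convex rate stated after the theorem in [1] follows from the same estimates. Let $p=2$ and $V(x,z)=\frac12\|x-z\|_2^2$, and keep (5). Suppose that $f$ is $\gamma$-strongly convex on the $\varepsilon/M$-neighbourhood of $Q$, with $\gamma\ge\varepsilon/R^2$. Then $F$ is $\gamma$-strongly convex, so the right sides of (12) and (8) gain the term $\frac\gamma2\|x-x_*\|_2^2$. Moreover,
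$$\beta\|x-x_*\|_2\le\frac{\beta^2}\gamma+\frac\gamma4\|x-x_*\|_2^2\le\frac\varepsilon8+\frac{f(x)-f(x_*)}2 .$$
With the steps $h_k=1/(\gamma(k+1))$, inequality (7) gives
$$\frac{r_k}2\le\gamma kv_k-\gamma(k+1)v_{k+1}+\frac{\tilde M^2}{2\gamma(k+1)}+\frac\varepsilon2 .$$
Summing, we obtain for every $N$
$$\operatorname{Regret}_N\le\frac{12nM^2(1+\ln N)}{\gamma N}+\varepsilon .$$
This is $O\big(nM^2\ln N/(\gamma N)\big)$ when $\varepsilon$ is chosen of that order.

**Remark.** Lemma 3 replaces Lemmas 5 and 6 of [1]. There $L(u,\xi)\mu^2/2$ bounds the first-order Taylor remainder at $x+\tau u$ over all steps of length $\mu$, and it is asserted that $EL^2\le16M^2/(3\mu\tau)$.

This assertion fails for large $n$. Take $f(x,\xi)=M|x_1|$, $x=0$ and $\mu=\tau/n$. If $0<|u_1|\le1/(2n)$, a step of length $\mu$ straight across the hyperplane $x_1=0$ has remainder $2M(\mu-\tau|u_1|)\ge M\mu$, so $L\ge2M/\mu$. The density of $u_1$ on this interval is of order $\sqrt n$, so the event has probability of order $n^{-1/2}$. Thus $EL^2\ge c\sqrt n\,M^2/(\mu\tau)$ for an absolute constant $c>0$. The proof above shows that the theorem of [1] nevertheless holds with its stated constants.
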